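\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A sharp threshold for the existence of the least squares estimator in a ridge function model with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ridge function model $Y=f(X^\top\theta^*)+\eps$, Caron and Chr\'etien locate the empirical risk minimiser near $\theta^*$ once the sample size $n$ exceeds a multiple of the dimension $p$. That multiple does not depend on the noise, but a curvature condition is imposed on every observation. We determine what happens without this condition for the probit link, the quadratic loss, a spherical design and Gaussian noise of large variance $\sigma^2$. The very existence of the estimator has a sharp threshold at $n\sim\gamma_c\,\sigma^2p$. Below it, with probability tending to one, the infimum of the empirical risk is not attained. The constant $\gamma_c$ is given by an explicit two-variable maximisation problem, and is about $16.97$ when $\theta^*=0$. The transition is discontinuous, since the estimator stays bounded down to the threshold, and a local minimiser can survive near $\theta^*$ when no global minimiser is left. Earlier thresholds for existence concern convex losses and come from linear separation. This one comes from the ground state of a spherical spin glass, which we compute in closed form.
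\end{abstract}

\section{Introduction}

Models fitted without regularisation have been studied intensively since the discovery of double descent \cite{belkin}. In linear regression the picture is simple. The least squares problem always has a solution, and its error blows up only when the number $p$ of parameters is close to the number $n$ of observations. It is natural to ask how much of this survives for a single neuron, that is, in the ridge function model
\begin{equation}\label{model}
Y_i=f(X_i^\top\theta^*)+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with a known increasing link $f$, fitted by minimising
\begin{equation}\label{erm}
\hat R_n(\theta)=\frac1{2n}\sum_{i=1}^n\big(Y_i-f(X_i^\top\theta)\big)^2,\qquad\theta\in\R^p .
\end{equation}

Caron and Chr\'etien \cite{cc} recover the linear picture for general smooth losses by means of Neuberger's zero finding theorem \cite{neuberger}. For noise of level $\sigma$, their Theorem 2.1 places the minimiser within a distance of order $\sigma\sqrt{p/n}$ of $\theta^*$ when $n\ge Cp$, with $C$ depending on the design only. Their Theorem 2.2 gives a stationary point near $\theta^*$ when $p\ge Cn$. Both rest on their Assumption 4, which keeps the second derivative of the loss of each observation away from zero on a ball around $\theta^*$. A saturating link cannot meet this requirement with constants independent of $p$. One would therefore like to drop it, or to replace it with curvature of the population risk.

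We show exactly how far this is possible for the probit link at large noise levels. The limit is set by the existence of the estimator. The risk \eqref{erm} has a minimiser above the ratio $n/p\sim\gamma_c\sigma^2$, and it has none at any smaller ratio. We compute $\gamma_c$ for every signal strength. The proof has two parts. The first compares the best fit of each norm with the best fit by a step function, through the ground state of a spherical spin glass. The second rules out minimisers of large but finite norm, which such a comparison cannot detect.

\section{Existence of the empirical risk minimiser}

\subsection{Statistical model}

\begin{assump}
Model \eqref{model} holds with $f=2\Phi-1$, where $\Phi$ is the standard Gaussian distribution function. The signal strength $s=\|\theta^*\|_2\ge0$ is fixed.
\end{assump}
\begin{assump}
The vectors $X_i$ are independent and uniform on the sphere of radius $\sqrt p$ in $\R^p$.
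\end{assump}
\begin{assump}
The errors $\eps_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design.
\end{assump}

These are special cases of Assumptions 1--3 of \cite{cc}. As there, a design $AX_i$ with $A$ invertible reduces to this one when $\theta$ is replaced with $A^\top\theta$.

\medskip\noindent\textbf{Notation.} We take $n=\lfloor\alpha p\rfloor$ and set $\gamma=\alpha/\sigma^2$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $p\to\infty$ with $s,\sigma,\alpha$ fixed. Positive constants $c,C$ depend at most on $s$. The matrix $X$ has rows $X_i^\top$, and $X_J$ keeps the rows indexed by $J$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. We write $f_\theta=(f(X_i^\top\theta))_{i\le n}$. The prediction error at a new point is
\[
\Err(\theta)=\EE\big(f(X_{n+1}^\top\theta)-f(X_{n+1}^\top\theta^*)\big)^2 .
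\]

\subsection{The threshold}

Write $\theta^*=sv_*$ with $\|v_*\|_2=1$. We describe a parameter $\theta$ through
\begin{equation}\label{coord}
x=\frac{\theta}{\sqrt{1+\|\theta\|_2^2}},\qquad m=\langle x,v_*\rangle,\qquad\rho=\|x\|_2^2 .
\end{equation}
The pair $(m,\rho)$ lies in the compact set $\mathcal D=\{m^2\le\rho\le1\}$, whose edge $\rho=1$ stands for parameters of infinite norm. Put
\[
m_*=\frac{s}{\sqrt{1+s^2}},\qquad \xi(t)=\frac2\pi\arcsin t,\qquad q(a)=\frac{a+\sqrt{a^2+8}}4 .
\]
For $0\le a\le\rho\le1$ and $b=\min\{\rho,q(a)\}$, let
\[
E(a,\rho)=\sqrt{(b-a)\,\xi'(b)}+\int_b^\rho\sqrt{\xi''(t)}\,dt ,
\]
with $E(1,1)=0$. Finally, define on $\mathcal D$ the continuous functions
\[
D(m,\rho)=\xi(\rho)-2\xi(mm_*)+\xi(m_*^2),\qquad
V_\gamma(m,\rho)=\sqrt\gamma\,E(m^2,\rho)-\frac\gamma2\,D(m,\rho).
\]
As we shall see, $D$ is the prediction error, and $E$ measures how well the parameters with coordinates $(m,\rho)$ can fit the noise.

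\begin{prop}\label{prop}
There is a finite $\gamma_c=\gamma_c(s)\ge\gamma_0:=8\pi/(3\sqrt3)$ with the following property. If $\gamma<\gamma_c$, all maximisers of $V_\gamma$ on $\mathcal D$ have $\rho=1$. If $\gamma>\gamma_c$, all have $\rho<1$.
\end{prop}

\begin{theo}[Above the threshold]\label{above}
There is a constant $C_s$, depending only on $s$, such that the following holds. For each $\eta>0$ there is $\sigma_0(s,\eta)$ such that, if $\sigma\ge\sigma_0$ and $\alpha\ge(\gamma_c+\eta)\sigma^2$, then w.h.p.\ $\hat R_n$ has a global minimiser, and every global minimiser $\hat\theta$ satisfies
\[
\|\hat\theta\|_2\le C_s,\qquad \Err(\hat\theta)\le\frac{4\sigma^2p}{n}+\eta .
\]
\end{theo}

Both statements are proved in Appendix \ref{appA}.

\section{Non-existence below the threshold}

\subsection{Main result}

\begin{theo}[Below the threshold]\label{below}
For each $\eta>0$ there is $\sigma_0(s,\eta)$ such that, if $\sigma\ge\sigma_0$ and $0<\alpha\le(\gamma_c-\eta)\sigma^2$, then w.h.p.\ $\hat R_n$ has no global minimiser in $\R^p$.
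\end{theo}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{rem}
The constant $C_s$ does not depend on $\eta$, so the estimator does not blow up as the threshold is approached from above. Below the threshold, every minimising sequence tends to infinity, and the fitted functions degenerate into step functions.
\end{rem}

\subsection{The case of a null parameter}

For $\gamma>\gamma_0\approx4.84$, let $\rho_\gamma$ be the solution in $(0,\frac12)$ of $2\gamma\rho(1-\rho^2)^{3/2}=\pi$.

\begin{cor}\label{null}
Let $\theta^*=0$. Then $\gamma_c\approx16.97$ is the only solution $\gamma>\gamma_0$ of
\[
\frac1{1-\rho_\gamma^2}-\frac\gamma\pi\arcsin\rho_\gamma
=\sqrt{\frac{2\gamma}\pi}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big)-\frac\gamma2 .
\]
For fixed $\gamma$ and $\eta>0$, and for $\sigma$ large enough, the following hold w.h.p.
\begin{itemize}
\item If $\gamma>\gamma_c$, the coordinate $\rho$ of every global minimiser is within $\eta$ of $\rho_\gamma$.
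\item If $\gamma_0<\gamma<\gamma_c$, then $\hat R_n$ has a local minimiser with $\|\theta-\theta^*\|_2<1$, but no global minimiser.
\end{itemize}
\end{cor}
\begin{proof}
See Section \ref{pfnull}.
\end{proof}

Just above $\gamma_c$ the estimator thus has norm about $0.32$ and prediction error about $0.06$. Just below, the prediction error of every minimising sequence tends to $1$.

\subsection{Comparison with previous results}

Theorem \ref{below} does not contradict \cite{cc}, whose Assumption 4 fails here. It shows that this assumption cannot be dropped from their Theorem 2.1 under any condition $n\ge Cp$ with $C$ independent of the noise. Nor can it be replaced with curvature of the population risk, whose Hessian at $\theta^*$ is positive definite and does not depend on $\sigma$. Corollary \ref{null} also marks the limit of the zero finding approach: over a range of sample sizes spanning a factor $3.5$, the gradient has a zero near $\theta^*$ although the estimator does not exist.

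Thresholds for existence go back to Cover \cite{cover} and, for logistic regression, to Cand\`es and Sur \cite{cs}. They have been extended to convex M-estimators in single index models \cite{kb}, and finite sample versions are known for the logistic and Poisson models \cite{clm,lr}. In all these works the loss is convex, and existence is decided by whether a random subspace meets a cone. The mechanism here is different. For $\theta^*=0$, the signs of the labels stop being linearly separable at $n\approx2p$, whereas the estimator appears only at $n\approx17\sigma^2p$.

For non-convex least squares it is known that the infimum may fail to be attained \cite{lmq}. Comparing with the infimum at infinity is a classical way to prove that it is attained \cite{demidenko}. The high dimensional landscape results of \cite{mbm,ms} concern parameters of bounded norm, and the exact asymptotics of \cite{vdgk} require a replica stability condition. We know of no earlier sharp threshold for existence with a non-convex loss in this model.

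We use the ground state formula of \cite{chensen,jt}. Expressions of the same shape as $E$ appear in \cite{chensen,subag}, and the arcsine kernel of the probit link is classical \cite{williams}. Testing optimality along the direction of a single observation, as we do in Section \ref{part3}, is familiar from the cavity method and is used for phase retrieval in \cite{lww}.

\section{Conclusion and perspectives}

With the probit link and strong noise, unregularised least squares is an ill-posed problem until $n\sim\gamma_c\sigma^2p$, far beyond the point $n=p$. Our constant is sharp in the limit $\sigma\to\infty$, taken after $p\to\infty$. We have not tried to optimise $\sigma_0$, and we do not determine the threshold at moderate noise levels. Other links also remain open. Section \ref{part1} uses the identity $f''(u)=-uf'(u)$, so the logistic link would need a further argument.

\appendix

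\section{Proofs of Proposition \ref{prop}, Theorem \ref{above} and Corollary \ref{null}}\label{appA}

In the appendices, $L_i(u)=\frac12(Y_i-f(u))^2$ and $L(\theta)=\sum_iL_i(X_i^\top\theta)=n\hat R_n(\theta)$. Standard estimates are gathered in Appendix \ref{appC}. We have
\[
\xi'(t)=\tfrac2\pi(1-t^2)^{-1/2},\qquad \xi''(t)/\xi'(t)=t/(1-t^2).
\]
Hence, for $a\le t<1$, the inequality $(t-a)\xi''(t)\le\xi'(t)$ holds exactly when $t\le q(a)$, with equality at $q(a)$. Note also that $q(a)\ge1/\sqrt2$.

\subsection{The ground state formula}

\begin{theo}[\cite{chensen,jt}, see also \cite{hs}]\label{parisi}
Let $\nu\ne0$ be a polynomial with non-negative coefficients and $\nu(0)=0$. Let $H_N$ be a centred Gaussian process on the unit sphere of $\R^N$ with covariance $\nu(\langle y,y'\rangle)$. Then
\[
\lim_{N\to\infty}\frac{\EE\max H_N}{\sqrt N}=\mathcal P(\nu):=\frac12\inf_\varphi\Big\{\nu'(0)\varphi(0)+\int_0^1\Big(\nu''\varphi+\frac1\varphi\Big)\Big\},
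\]
where $\varphi$ ranges over the positive, continuous, non-increasing and concave functions on $[0,1]$.
\end{theo}

In \cite{chensen,jt} the linear term is written as a deterministic field of strength $\sqrt{\nu'(0)}$, which is equivalent by rotation invariance.

\begin{lem}\label{explicit}
Let $0\le a<\rho<1$ and $\nu(t)=\xi(a+(\rho-a)t)-\xi(a)$. Then $\mathcal P(\nu)=E(a,\rho)$.
\end{lem}
\begin{proof}
Setting $\psi(a+(\rho-a)t)=(\rho-a)\varphi(t)$ turns the functional into
\[
\frac12\Big\{\xi'(a)\psi(a)+\int_a^\rho\Big(\xi''\psi+\frac1\psi\Big)\Big\}.
\]
Let $b=\min\{\rho,q(a)\}$ and $k=\xi'(b)/(b-a)$. The ratio $\xi'(t)/(t-a)$ decreases on $(a,b]$, so $\xi'(t)\ge k(t-a)$ there. Since $\psi$ is non-increasing, two integrations by parts give
\[
\xi'(a)\psi(a)+\int_a^b\xi''\psi=\xi'(b)\psi(b)-\int_a^b\xi'\,d\psi\ \ge\ k\int_a^b\psi .
\]
By the arithmetic-geometric mean inequality, the functional is at least $(b-a)\sqrt k+\int_b^\rho\sqrt{\xi''}=E(a,\rho)$.

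Equality holds for $\psi=k^{-1/2}$ on $[a,b]$ and $\psi=(\xi'')^{-1/2}$ on $(b,\rho]$. If $b<\rho$ then $k=\xi''(b)$, so this $\psi$ is continuous and non-increasing. It is concave because, for $t\in(b,\rho)$, we have $t\ge1/\sqrt2$ and
\[
\frac{\psi''(t)}{\psi(t)}=\frac{3(1-2t^2)}{4t^2(1-t^2)^2}\le0 .\qedhere
\]
\end{proof}

\subsection{Key lemma}

For $(m,\rho)\in\mathcal D$ with $\rho<1$, let $\Theta(m,\rho)$ be the set of parameters with coordinates $(m,\rho)$ in \eqref{coord}. We call it a slice.

\begin{lem}\label{key}
For each $\eta>0$ there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and $\sigma>0$, w.h.p.\ all slices satisfy
\[
\Big|\max_{\theta\in\Theta(m,\rho)}\frac{L(\theta^*)-L(\theta)}{\sigma^2p}-V_\gamma(m,\rho)\Big|\le\eta\,(\sqrt\gamma+\gamma).
\]
\end{lem}
\begin{proof}
Let $Z(\theta)=\langle\eps,f_\theta\rangle/(\sigma\sqrt{np})$ and $\gamma_n=n/(\sigma^2p)$, which tends to $\gamma$. Then
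\[
\frac{L(\theta^*)-L(\theta)}{\sigma^2p}=\sqrt{\gamma_n}\,\big(Z(\theta)-Z(\theta^*)\big)-\frac{\gamma_n}2\,\frac{\|f_\theta-f_{\theta^*}\|_2^2}n .
\]
Condition on a design satisfying \eqref{kernel}. The last fraction is then $D(m,\rho)+O(\alpha^{-1/2})$, uniformly in $\theta$. The process $Z$ is centred Gaussian with variance at most $1/p$. Thus $Z(\theta^*)\to0$, and each supremum below differs from its expectation by $o(1)$, in probability. It remains to compare $\max_{\Theta(m,\rho)}Z$ with $E(m^2,\rho)$.

Since $\xi$ is $\frac12$-H\"older, $\|x-x'\|_2\le\delta$ implies $\|f_\theta-f_{\theta'}\|_2^2/n\le d^2:=C(\delta^{1/2}+\alpha^{-1/2})$. For small $d$, Dudley's bound and the entropy estimate of Section \ref{emp} give
\begin{equation}\label{modulus}
\EE\sup_{\|x-x'\|_2\le\delta}|Z(\theta)-Z(\theta')|\le Cd\sqrt{\log(1/d)} .
\end{equation}
In the variable $x$, slices with close coordinates are close in Hausdorff distance, uniformly in $p$. As $E$ is uniformly continuous, it is enough to treat a fixed finite family of slices with $a:=m^2<\rho<1$.

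Fix such a slice and write $x=mv_*+\sqrt{\rho-a}\,y$, with $y$ a unit vector orthogonal to $v_*$. Then $\langle x,x'\rangle=a+(\rho-a)\langle y,y'\rangle$. Let $\xi_K$ be the Taylor polynomial of $\xi$ of degree $K$, whose coefficients are non-negative. Define $\nu_K$ from $\xi_K$ as $\nu$ is defined from $\xi$ in Lemma \ref{explicit}. On $(0,\rho]$ the ratios $\xi_K'/\xi'$ and $\xi_K''/\xi''$ tend to $1$ uniformly. The functional $\mathcal P$ is monotone in $(\nu'(0),\nu'')$ and homogeneous of degree $\frac12$. Therefore $\mathcal P(\nu_K)\to E(a,\rho)$.

Let $H$ be the process of Theorem \ref{parisi} for $\nu_K$ and $N=p-1$. Take a $\delta$-net of the sphere of $y$'s with at most $(3/\delta)^p$ points. Restricting to the net changes $\EE\max Z$ by at most \eqref{modulus}. Since $\EE(H(y)-H(y'))^2\le\nu'(1)\|y-y'\|_2^2$, it changes $\EE\max H/\sqrt p$ by at most $C\delta\sqrt{\nu'(1)\log(3/\delta)}$. By \eqref{kernel}, the mean squared increments of $\sqrt p\,Z$ and of $H$ differ by at most
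\[
\tau=C\alpha^{-1/2}+4\sup_{[-\rho,\rho]}|\xi-\xi_K| .
\]
By \eqref{sf}, the expected maxima of $Z$ and $H/\sqrt p$ over the net differ by at most $\sqrt{\tau\log(3/\delta)}$. Choose $\delta$ small, then $K$ and $\alpha_0$ large, and apply Theorem \ref{parisi}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{pfprop}

By Section \ref{emp}, $D$ is a squared $L^2$ distance, so $D\ge0$. On the edge $\rho=1$,
\[
D\ge D_\infty:=D(1,1)=\EE\big(\sign g-f(sg)\big)^2>0,\qquad g\sim\mathcal N(0,1).
\]
Taking $m=m_*$ and $\rho$ slightly above $m_*^2$ shows that $\max V_\gamma>0$. Hence every maximiser has $\rho>a:=m^2$.

\medskip\noindent\emph{Maximisers with $\rho<1$.} The function $E$ is $C^1$ in $\rho\in(a,1)$, and $\partial_\rho V_\gamma$ has the sign of $\Gamma-\gamma$, where $\Gamma=(2\partial_\rho E/\xi'(\rho))^2$. For $\rho\ge q(a)$ we have $\Gamma=2\pi\rho/\sqrt{1-\rho^2}$. This is strictly increasing, so no maximiser has $q(a)\le\rho<1$.

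For $\rho<q(a)$, put $z=\rho(\rho-a)/(1-\rho^2)\in(0,1)$. Then $E^2=(\rho-a)\xi'(\rho)$ and
\begin{equation}\label{Gamma}
\Gamma=\frac{(1+z)^2}{E^2}=\frac\pi2\,\frac{(1+z)^2}{z}\,\frac{\rho}{\sqrt{1-\rho^2}} .
\end{equation}
At a maximiser, $\Gamma=\gamma$ and $V_\gamma>0$. Moreover $\rho/\sqrt{1-\rho^2}\ge\sqrt z$, and $(1+z)^2/\sqrt z$ is smallest at $z=1/3$. It follows that
\begin{equation}\label{interior}
\sqrt\gamma\,E\le2,\qquad D\le\frac4\gamma,\qquad\frac{2\pi\rho}{\sqrt{1-\rho^2}}\le\gamma,\qquad\gamma\ge\gamma_0 .
\end{equation}

\medskip\noindent\emph{Maximisers with $\rho=1$.} We claim that, if $\gamma\ge\gamma_0$, they satisfy
\begin{equation}\label{edge}
\sqrt\gamma\,E>2.1 .
\end{equation}
We may assume $m\ge0$, since replacing $m$ with $|m|$ preserves $E$ and does not decrease $V_\gamma$. Write $q=q(a)$. From $q-a=(1-q^2)/q$ and $\sqrt t\ge t$ we get
\[
\frac{1-a}{1-q^2}=\frac1q+\frac1{1+q}\in\Big[\frac32,2\Big],\qquad\int_q^1\sqrt{\xi''}\ge2\sqrt{2/\pi}\,(1-q^2)^{1/4}.
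\]
If $m\le2/3$, then $1-q^2>1/4$. So $E^2\ge4/\pi$ and $\gamma E^2\ge32/(3\sqrt3)>6$.

If $2/3<m<1$, the derivative of $V_\gamma$ along the edge vanishes. There $-\partial_aE=\frac12\sqrt{\xi''(q)}$ and $-\partial_aD=m_*\xi'(mm_*)/m\le\xi'(m)/m$. Hence $\sqrt\gamma\ge m\sqrt{\xi''(q)}/\xi'(m)$. The integral bound gives $E\sqrt{\xi''(q)}\ge(1+2\sqrt q)\,\xi'(q)$, and so
\[
\sqrt\gamma\,E\ge m\,(1+2\sqrt q)\sqrt{\frac{1-a}{1-q^2}}\ge\frac23\,(1+2^{3/4})\sqrt{\frac32}>2.1 .
\]

\medskip\noindent\emph{There is a single transition.} Maximising $V_\gamma$ amounts to maximising $E-\frac{\sqrt\gamma}2D$. Take maximisers for $\gamma<\gamma'$, with values $(E,D)$ and $(E',D')$. The two optimality inequalities give $D'\le D$, and then $E'\le E$.

Suppose that $V_\gamma$ has a maximiser with $\rho<1$, and let $\gamma<\gamma'\le1.1\,\gamma$. By \eqref{interior}, $\gamma'\ge\gamma_0$ and $\sqrt{\gamma'}E'\le2\sqrt{1.1}<2.1$. By \eqref{edge}, all maximisers of $V_{\gamma'}$ have $\rho<1$. Iterating extends this to all $\gamma'>\gamma$.

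We let $\gamma_c$ be the infimum of the $\gamma$ for which some maximiser has $\rho<1$. It is at least $\gamma_0$ by \eqref{interior}. It is finite because $V_\gamma<0$ on the edge $\rho=1$ for large $\gamma$. \qed

\subsection{End of the proof of Theorem \ref{above}}

The function $\bar V_\gamma=V_\gamma/(\sqrt\gamma+\gamma)$ extends continuously to $[0,\infty]\times\mathcal D$, with $\bar V_0=E$ and $\bar V_\infty=-D/2$. There is $\rho_1<1$, depending only on $s$, such that all maximisers for $\gamma\in(\gamma_c,\infty]$ have $\rho<\rho_1$. This follows from the third inequality of \eqref{interior} when $\gamma\le8/D_\infty$, and from the second one otherwise.

By compactness there is $\eta'>0$ such that, for all $\gamma\in[\gamma_c+\eta,\infty]$, every point with $\bar V_\gamma\ge\max\bar V_\gamma-3\eta'$ satisfies $\rho<\rho_1$ and $D<4/\gamma+\eta/2$. Apply Lemma \ref{key} with $\eta'$, which is possible for large $\sigma$ since $\alpha\ge\gamma_0\sigma^2$. The infimum of $L$ over $\{\rho\ge\rho_1\}$ is then larger than its minimum over the compact ball $\{\rho\le\rho_1\}$. So a minimiser exists, and every minimiser satisfies the two inequalities above. Finally, $\Err=D+o(1)$ uniformly, by Section \ref{emp}. \qed

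\subsection{Proof of Corollary \ref{null}}\label{pfnull}

Here $D=\xi(\rho)$, and $E$ decreases in $a$, so $m=0$ is optimal for each $\rho$. By \eqref{Gamma}, $\Gamma=\pi/(2\rho(1-\rho^2)^{3/2})$ for $\rho\le1/\sqrt2$. Thus $\Gamma$ decreases on $(0,\frac12]$ to the value $\gamma_0$, and increases on $[\frac12,1)$. For $\gamma>\gamma_0$, the only local maxima of $V_\gamma(0,\cdot)$ are therefore $\rho_\gamma$ and $1$.

The two sides of the stated equation are the values at these two points. Indeed, the substitution $t^{-2}=1+w^4$ gives
\[
E(0,1)=\sqrt{\frac2\pi}\Big(1+2\int_0^1\frac{dw}{1+w^4}\Big).
\]
The value at $1$ is the larger one for $\gamma$ close to $\gamma_0$. By Proposition \ref{prop}, the two values coincide exactly at $\gamma_c$.

The first assertion now follows from Lemma \ref{key}. For the second, $V_\gamma(0,\frac12)<V_\gamma(0,\rho_\gamma)$. By Lemma \ref{key}, the minimum of $L$ over $\{\rho\le\frac12\}=\{\|\theta\|_2\le1\}$ is attained in the interior. Theorem \ref{below} excludes a global minimiser. \qed

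\section{Proof of Theorem \ref{below}}\label{appB}

For a given $\theta$ we write
\[
r=\|\theta\|_2,\qquad u_i=X_i^\top\theta,\qquad e_i=Y_i-f(u_i),\qquad w_i=e_if'(u_i)=-L_i'(u_i).
\]
Since $f''(u)=-uf'(u)$,
\begin{equation}\label{second}
L_i''(u)=f'(u)^2+(Y_i-f(u))\,u\,f'(u).
\end{equation}
At a stationary point,
\begin{equation}\label{stat}
X^\top w=0,\qquad\text{and hence}\qquad\sum_iw_iu_i=0 .
\end{equation}
If $\alpha\le1$, the rows of $X$ are almost surely linearly independent. Then \eqref{stat} forces $Y_i=f(u_i)\in(-1,1)$ for all $i$, which w.h.p.\ is false. From now on $1<\alpha\le\gamma_c\sigma^2$, and $\sigma$ is larger than a constant depending on $s$. We set
\[
Q=(\log\sigma)^2,\qquad\vartheta=Q^{-10},\qquad\kappa=Q^{-22},\qquad I=\{i:|\eps_i|\le1/\vartheta\}.
\]
W.h.p., $|I|\le n/(\vartheta\sigma)$, $\ \sum_i(1+|Y_i|)\le C\sigma n$ and $\max_i(1+|Y_i|)\le\log n$.

\subsection{First part of the proof: intermediate norms}\label{part1}

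\begin{lem}\label{nuclear}
W.h.p., the following holds for all $\beta\in[-\log n,\log n]^n$, $b>0$ and $k\ge p$. If at least $k$ coordinates satisfy $|\beta_i|\ge b$, then
\[
N(\beta):=\Big\|\sum_i\beta_iX_iX_i^\top\Big\|_*\ge c\,b\,p^{3/2}\sqrt k-p^2 .
\]
\end{lem}
\begin{proof}
Fix $\beta$. Let $B$ be a sum of $k$ independent copies of $X_1X_1^\top-X_2X_2^\top$. Symmetrisation and the contraction principle give $\EE N(\beta)\ge\frac b2\EE\|B\|_*$. We have $\EE\tr B^2=2k(p^2-p)$, and $\EE\tr B^4\le p\,\EE\|B\|^4\le Cp(kp)^2$ by \cite[Theorem 5.39]{versh}. H\"older's inequality
\[
\EE\tr B^2\le(\EE\|B\|_*)^{2/3}(\EE\tr B^4)^{1/3}
\]
then yields $\EE\|B\|_*\ge cp^{3/2}\sqrt k$.

The Frobenius norm of $X$ equals $\sqrt{np}$, so $N(\beta)$ is a $2\sqrt{np}\log n$-Lipschitz function of $X$. By \eqref{conc}, it falls below its mean by $p^2/2$ with probability at most $2\exp(-cp^3/(n\log^2n))$. Take a union bound over a grid of mesh $1/n$, which has $e^{O(n\log n)}$ points. Rounding $\beta$ to the grid changes $N(\beta)$ and its mean by at most $p$.
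\end{proof}

\begin{lem}\label{middle}
There is $r_0\ge2$, depending only on $s$, such that w.h.p.\ $L$ has no local minimiser with $r_0\le r\le\alpha/Q^2$.
\end{lem}
\begin{proof}
Consider a local minimiser with $2\le r\le\alpha/Q^2$, and put $\beta_i=w_iu_i$. By \eqref{second}, the Hessian is
\[
\sum_if'(u_i)^2X_iX_i^\top+\sum_i\beta_iX_iX_i^\top .
\]
The second sum has trace zero, by \eqref{stat} and $\|X_i\|_2^2=p$. The Hessian and the first sum are thus positive semidefinite with the same trace. With \eqref{layer}, this gives
\[
N(\beta)\le2p\sum_if'(u_i)^2\le Cp^2\alpha/r .
\]
On the other hand, $\alpha/r\ge Q^2$. So by \eqref{vc}, at least $cp\alpha/r\ge p$ observations have $1\le|u_i|\le2$ and $|\eps_i|\ge\sigma$. These satisfy $|\beta_i|\ge c\sigma$. Also $|\beta_i|\le1+|Y_i|\le\log n$ for all $i$. Lemma \ref{nuclear} gives $c\sigma\sqrt{\alpha/r}-1\le C\alpha/r$, whence $r\le C\alpha/\sigma^2\le C\gamma_c$.
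\end{proof}

\subsection{Second part of the proof: observations near the separating hyperplane}

At very large norms, the observations with small errors which lie near the hyperplane $\theta^\perp$ may be fitted almost exactly. We show that a global minimiser has few of them. Let
\[
\Theta_1=\{\theta:r\ge\alpha/Q^2\},\qquad T(\theta)=\{i:|u_i|\le rQ^4/\alpha\}.
\]

\begin{lem}\label{few}
W.h.p., every global minimiser $\theta\in\Theta_1$ of $L$ satisfies $|I\cap T(\theta)|\le\kappa p$.
\end{lem}
\begin{proof}
If $\alpha\le\sigma^{0.9}$, then already $|I|\le\kappa p$. Assume $\alpha>\sigma^{0.9}$ and set
\[
\omega=\sigma^{3/4}/\alpha,\qquad\lambda=\sigma^{-1/10},\qquad\Delta=\sigma^{0.51}p .
\]
Let $\vol$ be the uniform probability on the unit sphere, and $\mathrm{cap}(\omega)$ the volume of a cap of angular radius $\omega$. Define two sets of unit vectors, which depend on the data through $L$:
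\begin{align*}
\mathcal A(X,\eps)&=\Big\{v:\ \inf_{\theta\in\Theta_1,\ \angle(\theta,v)\le\omega}L\le\inf_{\Theta_1}L+\Delta\Big\},\\
\mathcal B(X,\eps)&=\Big\{v:\ \inf_{\theta\in\Theta_1,\ \angle(\theta,v)\ge(1+\lambda)\omega}L>\inf_{\Theta_1}L+1\Big\}.
\end{align*}
The set $\mathcal B$ lies within angle $(1+\lambda)\omega$ of any $\theta\in\Theta_1$ with $L(\theta)\le\inf_{\Theta_1}L+1$. Hence $\vol\mathcal B\le(1+\lambda)^p\,\mathrm{cap}(\omega)$.

\medskip\noindent\emph{Step 1: the set $\mathcal A$ is small.} Let $z_v=\sign(Xv)$. For $\theta\in\Theta_1$, \eqref{layer} gives $\|f_\theta-z_{\theta/r}\|_1\le CQ^2p$. Each coordinate of $z_v$ and $z_{v'}$ differs with probability $\angle(v,v')/\pi$. We have $n\omega\lambda\asymp\sigma^{0.65}p$, whereas the error in \eqref{vc} at angles of order $\omega$ is $\sigma^{3/8+o(1)}p$. So w.h.p.\ the design satisfies, for all unit $v$ and all $\theta\in\Theta_1$,
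\begin{equation}\label{angle}
n-\langle z_v,f_\theta\rangle\ \begin{cases}\le\frac2\pi n\omega(1+\lambda/4)&\text{if }\angle(\theta,v)\le\omega,\\[2pt]
\ge\frac2\pi n\omega(1+3\lambda/4)&\text{if }\angle(\theta,v)\ge(1+\lambda)\omega .\end{cases}
\end{equation}
Replacing $\eps$ with $\eps+\lambda z_v$ adds $-\lambda\langle z_v,f_\theta\rangle$ and a constant to $L(\theta)$. Since $\lambda^2n\omega/\pi>\Delta+1$, \eqref{angle} shows that
\[
v\in\mathcal A(X,\eps)\quad\Longrightarrow\quad v\in\mathcal B(X,\eps+\lambda z_v).
\]
Let $\mathcal G$ be the set of pairs $(X,\eps)$ satisfying \eqref{angle} and \eqref{width}. On $\mathcal G$, using $n\le C\sigma^2p$, the shift multiplies the density of $\eps$ by
\[
\exp\Big(-\frac{\lambda\langle\eps,z_v\rangle}{\sigma^2}-\frac{\lambda^2\|z_v\|_2^2}{2\sigma^2}\Big)\ge e^{-C\lambda p}.
\]
Conditioning on $X$, we get $\PP(v\in\mathcal A,\ \mathcal G)\le e^{C\lambda p}\,\PP(v\in\mathcal B)$ for each $v$. Integrating over $v$,
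\begin{equation}\label{small}
\EE\big[\vol(\mathcal A)\,1_{\mathcal G}\big]\le e^{C\lambda p}\,\mathrm{cap}(\omega).
\end{equation}

\medskip\noindent\emph{Step 2: resampling.} Form $\tilde X$ by replacing the rows of $X$ indexed by $I$ with independent copies. Let $\tilde L$ be the loss built from $(\tilde X,\eps)$ through \eqref{model}. The pair $(\tilde X,\eps)$ has the law of $(X,\eps)$. Conditionally on this pair, the rows of $X_I$ are still independent and uniform.

Given $\eps$, the difference $L-\tilde L$ is a sum of $|I|$ independent symmetric terms. Each is the difference between two values of $y\mapsto\eps_iy+y^2/2$, which is $C/\vartheta$-Lipschitz on $[-2,2]$. Contraction, the entropy estimate of Section \ref{emp} and bounded differences give, w.h.p.,
\[
\sup_\theta|L-\tilde L|\le C\vartheta^{-1}\sqrt{|I|\,p}\le\Delta/2 .
\]
So if $\theta\in\Theta_1$ minimises $L$, the cap of radius $\omega$ around $\theta/r$ is contained in $\mathcal A(\tilde X,\eps)$.

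\medskip\noindent\emph{Step 3: conclusion.} Suppose moreover that $|I\cap T(\theta)|>\kappa p$, and choose $\lceil\kappa p\rceil$ indices in this set. They satisfy $|X_i^\top\theta|/r\le\omega$. For $v$ in the cap, \eqref{rip} bounds the sum of $(X_i^\top(v-\theta/r))^2$ over these indices by $2p\omega^2$. The cap is therefore also contained in
\[
\mathcal C=\big\{v:\ |X_i^\top v|\le3\omega/\sqrt\kappa\ \text{ for at least $\kappa p/2$ indices }i\in I\big\}.
\]
Fix $v$ and condition on $(\tilde X,\eps)$ with $|I|\le n/(\vartheta\sigma)$. The number of such indices is binomial with mean at most $C|I|\omega/\sqrt\kappa\le\sigma^{-1/5}p$. Hence $v\in\mathcal C$ with conditional probability at most $e^{-\kappa p}$.

Apply Markov's inequality to $\vol(\mathcal A(\tilde X,\eps)\cap\mathcal C)$ and use \eqref{small}. This volume reaches $\mathrm{cap}(\omega)$ with probability at most $e^{(C\lambda-\kappa)p}+o(1)$. The bound tends to zero because $C\lambda<\kappa$ for large $\sigma$.
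\end{proof}

\subsection{Third part of the proof: moving one observation}\label{part3}

Let $U=U(\theta)$ be the $\lceil2\kappa p\rceil$-th smallest of the numbers $|u_i|$.

\begin{lem}\label{move}
W.h.p., there is no global minimiser $\theta$ of $L$ for which some set $T$ of indices satisfies
\begin{equation}\label{hyp}
|T|\le Q^5p,\qquad|I\cap T|\le\kappa p,\qquad|u_j|\ge2U+Q\ \text{ for all }j\notin T .
\end{equation}
\end{lem}
\begin{proof}
We work on the events of Section \ref{mat}, and suppose that such $\theta$ and $T$ exist. Put $W=1+U$. Let $J$ consist of $I\cap T$ and of the $\lceil2\kappa p\rceil$ indices with the smallest $|u_i|$. Let
\[
F=\{j:|u_j|\ge2U+Q\},\qquad M=\{1,\dots,n\}\setminus(J\cup F),\qquad S=\{i\in M:\ u_i\sign(e_i)\le1\}.
\]
Then $|J|\le4\kappa p$ and $M\subset T\setminus I$. For $i\in M$ we have $U\le|u_i|\le QW$ and $|e_i|\ge1/\vartheta-2$.

\medskip\noindent\emph{Step 1: $J$ and $F$ carry little of $w$, and $S$ carries a fair share.} By \eqref{stat} and \eqref{kashin},
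\[
\|w_J\|_1\le C\sqrt{\kappa Q}\,\|w\|_1\le\vartheta\|w\|_1 .
\]
At least $\kappa p$ indices outside $I$ have $|u_i|\le U$, so $\|w\|_1\ge\kappa p\,f'(U)>0$. For $j\in F$ we have $|u_j|\ge\max\{2U,Q\}$, and hence
\[
|w_j|(1+|u_j|)+\sup_{|t|\le1}|L_j''(u_j+t)|\le C(1+|Y_j|)(1+|u_j|)f'(|u_j|-1)\le(1+|Y_j|)\,e^{-Q}f'(U).
\]
Since $C\sigma^3e^{-Q}/\kappa\le\vartheta$, summing gives
\begin{equation}\label{far}
\sum_{j\in F}\Big(|w_j|(1+|u_j|)+\sup_{|t|\le1}|L_j''(u_j+t)|\Big)\le\vartheta\|w\|_1 .
\end{equation}
Thus $\|w_M\|_1\ge(1-2\vartheta)\|w\|_1$. By \eqref{stat} again,
\begin{equation}\label{balance}
\Big|\sum_{j\in M}w_ju_j\Big|\le2Q\vartheta W\|w\|_1 .
\end{equation}
On $M\setminus S$ we have $w_iu_i\ge W|w_i|/2$. On $S$ we have $w_iu_i\ge-QW|w_i|$. It follows that
\begin{equation}\label{share}
\|w_S\|_1\ge\|w\|_1/(3Q).
\end{equation}

\medskip\noindent\emph{Step 2: the loss of each $i\in S$ falls below its tangent.} Let $d_i=-9\sign(e_i)/W$. The Mills ratio satisfies $\Phi(u)/\Phi'(u)\le7/(1+|u|)$ for $u\le1$. By the definition of $S$, this gives $|f(u_i+d_i)-f(u_i)|\le7f'(u_i)/W$. Since $f'\le0.8$ and $|e_i|\ge20$,
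\begin{equation}\label{tangent}
L_i(u_i+d_i)-L_i(u_i)-L_i'(u_i)d_i\le\frac{7|w_i|}W+\frac{49f'(u_i)^2}{2W^2}-\frac{9|w_i|}W\le-\frac{|w_i|}W .
\end{equation}

\medskip\noindent\emph{Step 3: directions which leave $J$ fixed.} Let $\Pi$ be the orthogonal projection onto the span of $(X_j)_{j\in J}$. For $j\notin J$, applying \eqref{rip} to $J\cup\{j\}$ gives $\|\Pi X_j\|_2^2\le2\vartheta^2p$. For $i\in S$ put
\[
h_i=\frac{X_i-\Pi X_i}{\|X_i-\Pi X_i\|_2^2},\qquad t_{ij}=X_j^\top h_i,\qquad G_{ij}=\frac{X_i^\top X_j}p .
\]
Then $t_{ii}=1$, and $t_{ij}=0$ for $j\in J$. For the other $j$,
\[
t_{ij}=(1+O(\vartheta^2))\,(G_{ij}-X_i^\top\Pi X_j/p),\qquad|t_{ij}|\le2\vartheta .
\]
Fix $j\notin J$. By \eqref{opnorm}, $\sum_{i\in S}G_{ij}^2\le Q^6$ and $\sum_{i\in S}(X_i^\top\Pi X_j/p)^2\le2Q^6\vartheta^2$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{columns}
\sum_{i\in S\setminus\{j\}}t_{ij}^2\le CQ^6,\qquad\sum_{i\in S\setminus\{j\}}|t_{ij}^2-G_{ij}^2|\le CQ^6\vartheta .
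\end{equation}

\medskip\noindent\emph{Step 4: contradiction.} For $i\in S$ we have $L(\theta+d_ih_i)\ge L(\theta)$, while $\nabla L(\theta)=0$. Use \eqref{tangent} for observation $i$ and Taylor's formula for the others. This gives
\begin{equation}\label{taylor}
W|w_i|\le\frac{81}2\sum_{j\notin J\cup\{i\}}t_{ij}^2\,L_j''(u_j+\zeta_{ij}),\qquad\text{with }|\zeta_{ij}|\le18\vartheta/W .
\end{equation}
For $j\in M$, the shift $\zeta_{ij}$ multiplies $f'(u_j)$ by $1+O(Q\vartheta)$ and the residual $e_j$ by $1+O(\vartheta)$. Moreover $f'(u_j)^2\le C\vartheta|w_j|$. So \eqref{second} gives
\[
L_j''(u_j+\zeta_{ij})=w_ju_j+O(Q^2\vartheta W|w_j|).
\]
Summing \eqref{taylor} over $i\in S$, and using \eqref{far} and \eqref{columns}, we obtain
\[
W\|w_S\|_1\le\frac{81}2\sum_{i\in S}\ \sum_{j\in M\setminus\{i\}}G_{ij}^2\,w_ju_j+CQ^8\vartheta W\|w\|_1 .
\]
Write $G_{ij}^2=1/p+\Xi_{ij}$ for $i\ne j$. By \eqref{balance} and $|S|\le Q^5p$, the term $1/p$ contributes at most $(2Q^6\vartheta+Q/p)W\|w\|_1$ to the double sum. The term $\Xi$ contributes at most $\sqrt n\,\|\Xi\|\,QW\|w\|_2$. By \eqref{kashin} and \eqref{xi}, this is $o(1)\,W\|w\|_1$ as $p\to\infty$. Altogether,
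\[
\|w_S\|_1\le\big(CQ^{-2}+o(1)\big)\|w\|_1,
\]
which contradicts \eqref{share} for large $\sigma$.
\end{proof}

\subsection{Final step of the proof}

If $\alpha\le Q^4$, then $T=\{1,\dots,n\}$ satisfies \eqref{hyp} for every $\theta$, and Lemma \ref{move} concludes. Assume now that $\alpha>Q^4$. We exclude three ranges of norms.

\begin{itemize}
\item \emph{$r\le r_0$.} For $\gamma\in[0,\gamma_c-\eta]$, all maximisers of $\bar V_\gamma$ have $\rho=1$. This is Proposition \ref{prop} for $\gamma>0$, and it holds for $\gamma=0$ because $E$ increases strictly in $\rho$. By compactness, the maximum of $\bar V_\gamma$ over $\{\rho\le r_0^2/(1+r_0^2)\}$ falls short of its supremum over $\{\rho<1\}$ by a positive amount depending only on $s$ and $\eta$. Since $\alpha>Q^4$ is large, Lemma \ref{key} excludes a global minimiser in this range.

\item \emph{$r_0\le r\le\alpha/Q^2$.} This is Lemma \ref{middle}.

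\item \emph{$r\ge\alpha/Q^2$.} Take $T=T(\theta)$. By \eqref{vc}, $|T|\le CQ^4p\le Q^5p$ and $U\le rQ/\alpha$. For $j\notin T$ we thus have $|u_j|\ge rQ^4/\alpha\ge\max\{Q^3U,Q^2\}\ge2U+Q$. Lemma \ref{few} provides the remaining condition in \eqref{hyp}, and Lemma \ref{move} excludes this range.
\end{itemize}
This proves Theorem \ref{below}. \qed

\section{Classical bounds on empirical processes and random matrices}\label{appC}

Throughout, $\alpha>1$. The statements involving $\log\sigma$ or $Q$ are made in the setting of Appendix \ref{appB}, where $\log(e\alpha)\le C\log\sigma$.

\subsection{Empirical processes}\label{emp}

We have $f(u)=\EE\sign(u+g)$ for $g\sim\mathcal N(0,1)$. For a standard Gaussian vector $G$, Sheppard's formula therefore gives
\[
\EE f(G^\top\theta)f(G^\top\theta')=\xi(\langle x,x'\rangle),
\]
with $x,x'$ as in \eqref{coord}. Two-dimensional marginals of $X_1$ converge in total variation to those of $G$. So the same identity holds for $X_1$, up to an error $o(1)$ which is uniform in $\theta,\theta'$.

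The functions $f(\langle\cdot,\theta\rangle)$ and $\sign\langle\cdot,v\rangle$ form VC-subgraph classes of index at most $Cp$. These classes and their products have $\delta$-covering numbers at most $(C/\delta)^{Cp}$ in $L^2$ of any probability measure \cite[Section 2.6]{vw}. Dudley's bound and concentration give, w.h.p.,
\begin{gather}
\sup_{\theta,\theta'}\big|\tfrac1n\langle f_\theta,f_{\theta'}\rangle-\xi(\langle x,x'\rangle)\big|\le C\alpha^{-1/2},\label{kernel}\\
\sup_v\,\langle\eps,\sign(Xv)\rangle\le C\sigma\sqrt{np}.\label{width}
\end{gather}

Consider the events $\{b_1\le|X_1^\top v|\le b_2,\ |\eps_1|\ge b_3\}$ and $\{\sign X_1^\top v\ne\sign X_1^\top v'\}$. They form a class of VC dimension at most $Cp$. By the relative deviation inequalities \cite[Theorem 5.1]{bbl}, w.h.p.\ the number $n_A$ of observations in any such event $A$ satisfies
\begin{equation}\label{vc}
|n_A-n\PP(A)|\le C\big(\sqrt{n\PP(A)\,p\log\sigma}+p\log\sigma\big).
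\end{equation}
For a unit vector $v$, the density of $X_1^\top v$ is at most $C$ everywhere and at least $c$ on $[-1,1]$. Integrating \eqref{vc} over level sets gives, for all $\theta\ne0$,
\begin{equation}\label{layer}
\sum_i\big(f'(u_i)^2+1-|f(u_i)|\big)\le C\,(n/r+p\log\sigma).
\end{equation}

\subsection{Random matrices}\label{mat}

Fix $t\in(0,1)$. By \cite[Theorem 5.65]{versh}, w.h.p.\ all sets $J$ with $|J|\le tp$ satisfy $\|X_JX_J^\top/p-\mathrm{Id}\|\le C\sqrt{t\log(e\alpha/t)}$, provided that this bound is less than $1$. With $t=5\kappa$ we obtain
\begin{equation}\label{rip}
\|X_JX_J^\top/p-\mathrm{Id}\|\le\vartheta\qquad\text{for all }|J|\le5\kappa p .
\end{equation}
With $t=2/Q$ the bound is below $1/3$. The null space property of restricted isometries \cite[Chapter 6]{fr} then gives
\begin{equation}\label{kashin}
\|w\|_2\le C\sqrt{Q/p}\ \|w\|_1\qquad\text{whenever }X^\top w=0 .
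\end{equation}
By \cite[Theorem 5.39]{versh} and a union bound, w.h.p.\ $\|X_T\|^2\le C(p+|T|\log(en/|T|))$ for all $T$. In particular,
\begin{equation}\label{opnorm}
\|X_T\|^2\le Q^6p\qquad\text{for all }|T|\le Q^5p .
\end{equation}

Finally, let $\Xi$ have zero diagonal and off-diagonal entries $(X_i^\top X_j/p)^2-1/p$. Then
\begin{equation}\label{xi}
\|\Xi\|\to0\quad\text{in probability}.
\end{equation}
To see this, expand $\EE\tr\Xi^4$ over closed walks. The kernel defining $\Xi$ has a single non-zero eigenvalue, $2/(p(p+2))$, with multiplicity less than $p^2$. So each walk on four distinct indices contributes $O(p^{-6})$. The $O(n^3)$ other walks contribute at most $\EE\,\Xi_{12}^4=O(p^{-4})$ each. Hence $\EE\tr\Xi^4\to0$.

\subsection{Comparison and concentration}

Let $(A_i)$ and $(B_i)$ be centred Gaussian vectors in $\R^N$ with $|\EE(A_i-A_j)^2-\EE(B_i-B_j)^2|\le\tau$ for all $i,j$. Then \cite{chatterjee}
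\begin{equation}\label{sf}
\big|\EE\max_iA_i-\EE\max_iB_i\big|\le\sqrt{\tau\log N}.
\end{equation}
If $\Psi$ is $\ell$-Lipschitz for the Frobenius norm, the logarithmic Sobolev inequality on a product of spheres \cite[Chapter 5]{ledoux} gives
\begin{equation}\label{conc}
\PP\big(|\Psi(X)-\EE\Psi(X)|\ge t\big)\le2e^{-ct^2/\ell^2}.
\end{equation}

\end{document}
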